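\documentclass[10pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\makeatletter
\@namedef{subjclassname@2020}{\textup{2020} Mathematics Subject Classification}
\makeatother

\title[The extended geodesic field is intrinsic]{The extended geodesic field of a Pontryagin-type $C^0$-Finsler manifold is intrinsic}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{Primary 49K15, 53B40; Secondary 53C22}

\begin{document}

\begin{abstract}
The extended geodesic field $\mathcal{E}$ of a Pontryagin-type $C^0$-Finsler manifold $(M,F)$ is built from a local family of $C^1$ unit vector fields.
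Rodrigues and Fukuoka showed that its value at a covector is the same for all such families, provided that certain auxiliary $1$-forms exist.
We give a short proof of their theorem, based on one inequality and the mean value theorem.
The $1$-forms play no part in it, so the conclusion holds at every nonzero covector of every Pontryagin-type $C^0$-Finsler manifold.
Combining the same inequality with Pontryagin's maximum principle, we also show that on these manifolds every minimizing path $[0,T]\to M$ parametrized by arc length is an extremal, even if no single family is defined along all of it.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to give a simpler proof of the main theorem of Rodrigues and Fukuoka's addendum \cite{Addendum} to \cite{Rodrigues-Fukuoka}.
The proof also shows that the technical hypothesis of that theorem can be omitted.

Throughout, $M$ is a smooth manifold of dimension $n$, and $T^\ast M\setminus 0$ is its cotangent bundle with the zero section removed.
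A continuous function $F:TM\to\mathbb{R}$ is called a $C^0$-Finsler structure if it restricts to an asymmetric norm on each tangent space.
We write
\[
S_F[x]=\{y\in T_xM: F(x,y)=1\}
\quad\text{and}\quad
F_\ast(x,\alpha)=\max_{y\in S_F[x]}\alpha(y)
\]
for the unit sphere and the dual norm.
In a chart, vector fields are regarded as maps into $\mathbb{R}^n$, covectors as linear functionals on $\mathbb{R}^n$, and $D$ is the derivative with respect to $x$.

The geodesic spray of smooth Finsler geometry involves derivatives of $F$, which a $C^0$-Finsler structure need not have.
The substitute proposed in \cite{Rodrigues-Fukuoka} comes from Pontryagin's maximum principle (PMP), and it is available for the following class of structures.
The terminology is that of \cite{Addendum}.

\begin{definition}
\label{definition_family}
An {\em $F$-family} on a coordinate open set $U\subset M$ is a family $\{X_u\}_{u\in S^{n-1}}$ of $C^1$ vector fields on $U$ with these properties:
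\begin{enumerate}
\item \label{item_bijection} for each $x\in U$, the map $u\mapsto X_u(x)$ sends $S^{n-1}$ homeomorphically onto $S_F[x]$;
\item \label{item_continuous} $X_u(x)$ is jointly continuous in $(x,u)$;
\item \label{item_derivative} $DX_u(x)$ is jointly continuous in $(x,u)$.
\end{enumerate}
The pair $(M,F)$ is {\em of Pontryagin type} if $M$ is covered by domains of $F$-families.
\end{definition}

By the chain rule, these properties are preserved by smooth changes of coordinates.

A $C^1$ vector field $Y$ defines the function $H_Y(x,\alpha)=\alpha(Y(x))$ on the cotangent bundle.
Its Hamiltonian vector field with respect to the canonical symplectic form is given, in the coordinates induced by any chart, by
\begin{equation}
\label{equation_Hamiltonian}
\vec H_Y(x,\alpha)=\bigl(Y(x),\,-\alpha\circ DY(x)\bigr).
\end{equation}

\begin{definition}
\label{definition_field}
The {\em extended geodesic field} of an $F$-family $\{X_u\}$ on $U$ is the multivalued vector field on $T^\ast U\setminus 0$ given by
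\[
\mathcal{E}(x,\alpha)=\{\vec H_{X_u}(x,\alpha): u\in\mathcal{C}(x,\alpha)\},
\]
where $\mathcal{C}(x,\alpha)=\{u\in S^{n-1}:\alpha(X_u(x))=F_\ast(x,\alpha)\}$ is the set of maximizing controls.
If all $F$-families defined near $x$ give the same set $\mathcal{E}(x,\alpha)$, this set is said to {\em depend only on $F$}.
\end{definition}

Here is the result that we reprove.

\begin{theorem}[{\cite[Theorem 2.1]{Addendum}}]
\label{theorem_RF}
Let $(M,F)$ be of Pontryagin type, let $(x_0,\alpha_0)\in T^\ast M\setminus 0$, and let $\{X_u\}$ be an $F$-family on a neighborhood $U$ of $x_0$.
Assume that each $u_0\in\mathcal{C}(x_0,\alpha_0)$ admits a nowhere vanishing $1$-form $\beta$ on $U$, continuous at $x_0$ and with $\beta(x_0)=\alpha_0$, for which both
\[
x\mapsto\beta(x)(X_{u_0}(x))
\quad\text{and}\quad
x\mapsto F_\ast(x,\beta(x))
\]
have zero derivative at $x_0$.
Under this assumption, $\mathcal{E}(x_0,\alpha_0)$ depends only on $F$.
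\end{theorem}

The only earlier proof of this statement that we know is the one in \cite{Addendum}.
It straightens $X_{u_0}$ by a $C^1$ change of coordinates, expands a field of a second family in an adapted frame, and reaches a contradiction by differentiating $F_\ast$ along $\beta$.
Each application then requires a construction of $\beta$.
We keep two ideas from that proof: the families are compared one field at a time, and a one-sided estimate is enough to identify a derivative.
The straightening, the frame and the form $\beta$ are all replaced by one step, which is to write the field of the second family as $X_{u(x)}(x)$ and compare it with $X_{u(x)}(x_0)$.

The way we pass to the limit, by compactness of the control set and the mean value theorem, is familiar from Danskin's theorem on derivatives of maxima \cite{Danskin}.
The underlying question also has a history in control theory.
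\L ojasiewicz \cite{Lojasiewicz} showed that control systems that are regular and tame, in his terminology, have the same extremals if they define the same nondegenerate differential inclusion.
We know that work only through its summary, and we claim no priority for this general invariance principle.
No result of \cite{Danskin}, \cite{Lojasiewicz} or \cite{Addendum} is used in our proofs.

Section \ref{section_main} proves Theorem \ref{theorem_RF} without the assumption on $\beta$.
Section \ref{section_consequences}, which is not needed for that proof, describes $\mathcal{E}$ directly in terms of $F$ and treats minimizing paths that leave the domain of an $F$-family.

\section{Main theorem}
\label{section_main}

The following statement contains Theorem \ref{theorem_RF}.

\begin{theorem}
\label{theorem_main}
If $(M,F)$ is a Pontryagin-type $C^0$-Finsler manifold, then $\mathcal{E}(x_0,\alpha_0)$ depends only on $F$ for every $(x_0,\alpha_0)\in T^\ast M\setminus 0$.
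\end{theorem}

\begin{proof}
Let $\{X_u\}$ and $\{\tilde X_u\}$ be $F$-families near $x_0$, with extended geodesic fields $\mathcal{E}$ and $\tilde{\mathcal{E}}$.
We work in a coordinate ball centered at $x_0=0$ on which both are defined.
By symmetry, it suffices to show that $\tilde{\mathcal{E}}(0,\alpha_0)\subset\mathcal{E}(0,\alpha_0)$.
Each element of the first set has the form $\vec H_Y(0,\alpha_0)$, where $Y$ is a $C^1$ unit vector field and $Y(0)$ maximizes $\alpha_0$ on $S_F[0]$.

By Item \eqref{item_bijection} of Definition \ref{definition_family}, for each $x$ there is a unique $u(x)\in S^{n-1}$ with
\[
Y(x)=X_{u(x)}(x).
\]
The control $u_0=u(0)$ belongs to $\mathcal{C}(0,\alpha_0)$.
By Item \eqref{item_continuous}, every limit point $\bar u$ of $u(x)$ as $x\to0$ satisfies $X_{\bar u}(0)=Y(0)$, so it equals $u_0$.
Since $S^{n-1}$ is compact, $u(x)\to u_0$.

The vector $X_{u(x)}(0)$ lies in $S_F[0]$, so $\alpha_0(X_{u(x)}(0))\le\alpha_0(Y(0))$.
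Hence
\begin{equation}
\label{equation_key}
\begin{aligned}
\alpha_0\bigl(Y(x)-Y(0)\bigr)
&\le \alpha_0\bigl(X_{u(x)}(x)-X_{u(x)}(0)\bigr)\\
&= \alpha_0\bigl(DX_{u(x)}(\theta_x x)\,x\bigr)\\
&= \alpha_0\bigl(DX_{u_0}(0)\,x\bigr)+o(\Vert x\Vert).
\end{aligned}
\end{equation}
Here $\theta_x\in(0,1)$ comes from the mean value theorem for $t\mapsto\alpha_0(X_{u(x)}(tx))$ with $x$ fixed, and the last line follows from Item \eqref{item_derivative} and $u(x)\to u_0$.

By \eqref{equation_key}, the linear functional $\ell=\alpha_0\circ DY(0)-\alpha_0\circ DX_{u_0}(0)$ satisfies $\ell(x)\le o(\Vert x\Vert)$.
Taking $x=\pm th$ with $t\to0^+$ gives $\ell(h)=0$ for every $h\in\mathbb{R}^n$.
As $Y(0)=X_{u_0}(0)$, formula \eqref{equation_Hamiltonian} yields
\[
\vec H_Y(0,\alpha_0)=\vec H_{X_{u_0}}(0,\alpha_0)\in\mathcal{E}(0,\alpha_0). \qedhere
\]
\end{proof}

\begin{remark}
The proof can do without $\beta$ because it uses the controls near $u_0$ as well as $u_0$ itself.
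It would not be enough to know that two unit fields agree at $x_0$.
For example, on $\mathbb{R}^2$ take
\[
F(x,y)=\frac{\max\{|y^1|,|y^2|\}}{1+|x^1|},
\qquad
Y_\pm(x)=(1\pm x^1,\,1\mp x^1),
\qquad
\alpha_0=dx^1.
\]
Both $Y_+$ and $Y_-$ are smooth unit fields, and their common value at $0$ maximizes $\alpha_0$ on $S_F[0]$.
However, $\alpha_0\circ DY_\pm(0)=\pm dx^1$.
By the proof above, this $F$ has no $F$-family near the origin.
\end{remark}

\section{$\mathcal{E}$ as a global substitute for the geodesic spray}
\label{section_consequences}

Let $(M,F)$ be of Pontryagin type.
By Theorem \ref{theorem_main}, the locally defined extended geodesic fields agree on overlaps, so they form one multivalued vector field $\mathcal{E}$ on $T^\ast M\setminus 0$.
This covers the two cases obtained in \cite[Propositions 3.1 and 3.3]{Addendum} by constructing $\beta$.
The first is that of invariant structures on homogeneous spaces, which are of Pontryagin type by \cite{Rodrigues-Fukuoka}.
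The second is that of a covector whose maximizing unit vectors each lie on a unique supporting hyperplane of the unit ball.
We now draw two more consequences from \eqref{equation_key}.

\subsection{A description without $F$-families}

The field $Y$ in the proof of Theorem \ref{theorem_main} may be allowed to take values inside the unit balls.

\begin{proposition}
\label{proposition_intrinsic}
Let $(M,F)$ be of Pontryagin type and let $(x_0,\alpha_0)\in T^\ast M\setminus 0$.
Then $\mathcal{E}(x_0,\alpha_0)$ is the set of all vectors $\vec H_Y(x_0,\alpha_0)$, where $Y$ is a $C^1$ vector field near $x_0$ such that
\[
F(x,Y(x))\le1 \text{ for all } x
\quad\text{and}\quad
\alpha_0(Y(x_0))=F_\ast(x_0,\alpha_0).
\]
\end{proposition}

\begin{proof}
Fix an $F$-family $\{X_u\}$ on a coordinate ball centered at $x_0=0$.
The fields $X_u$ with $u\in\mathcal{C}(0,\alpha_0)$ satisfy both conditions, which gives one inclusion.

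Conversely, let $Y$ satisfy them.
Since $\alpha_0(Y(0))=F_\ast(0,\alpha_0)>0$, we have $F(0,Y(0))=1$, and $\alpha_0(Y(x))>0$ for $x$ near $0$.
For these $x$, define $u(x)$ by
\[
X_{u(x)}(x)=\frac{Y(x)}{F(x,Y(x))}.
\]
The right-hand side is continuous and equals $Y(0)$ at $0$.
As before, it follows that $u(x)\to u_0=u(0)\in\mathcal{C}(0,\alpha_0)$ and that $\alpha_0(X_{u(x)}(0))\le\alpha_0(Y(0))$.
Moreover, $\alpha_0(Y(x))\le\alpha_0(X_{u(x)}(x))$, because $\alpha_0(Y(x))>0$ and $0<F(x,Y(x))\le1$.
So \eqref{equation_key} still holds, and it gives $\vec H_Y(0,\alpha_0)=\vec H_{X_{u_0}}(0,\alpha_0)$ in the same way.
\end{proof}

\subsection{Minimizing paths}

A {\em Pontryagin extremal} is an absolutely continuous curve $\gamma$ in $T^\ast M\setminus 0$ with $\dot\gamma(t)\in\mathcal{E}(\gamma(t))$ almost everywhere, and its projection to $M$ is an {\em extremal}.
An absolutely continuous path is {\em minimizing} if it has the least length $\int F(x,\dot x)\,dt$ among absolutely continuous paths with the same initial and final points.

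Minimizing paths parametrized by arc length are shown to be extremals in \cite[Remark 1.5 and Corollary 3.5]{Addendum} in two situations: when one family is defined on an open set containing the whole path, and when all the unit spheres are $C^1$ hypersurfaces.
To remove these restrictions, we use the time-optimal PMP on manifolds in the following form (see \cite[Section 5.3]{Barbero-Munoz}, with cost function $1$, and also \cite[Chapter 12]{Agrachev-Sachkov}).

\begin{theorem}[PMP]
\label{theorem_PMP}
Let $V$ be a smooth manifold and $K\subset\mathbb{R}^m$ a compact set.
Let $\{Z_w\}_{w\in K}$ be $C^1$ vector fields on $V$ such that, in charts, $Z_w(x)$ and $DZ_w(x)$ are jointly continuous in $(x,w)$.
Suppose that a trajectory $x:[0,T]\to V$ of $\dot x=Z_{w(t)}(x)$, with $T>0$ and measurable control $w(t)$, goes from $x(0)$ to $x(T)$ in the least time allowed by measurable controls.
Then it has an absolutely continuous lift $\gamma(t)=(x(t),\alpha(t))$ to $T^\ast V\setminus 0$ such that, for almost every $t$,
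\[
\dot\gamma(t)=\vec H_{Z_{w(t)}}(\gamma(t))
\quad\text{and}\quad
H_{Z_{w(t)}}(\gamma(t))=\max_{w\in K}H_{Z_w}(\gamma(t)).
\]
\end{theorem}

\begin{corollary}
\label{corollary_global}
If $(M,F)$ is of Pontryagin type, then every minimizing path $x:[0,T]\to M$ parametrized by arc length is an extremal.
\end{corollary}

\begin{proof}
We may assume that $T>0$.
Cover the image of the path by open sets $U_1,\dots,U_k$ carrying $F$-families $\{X^1_u\},\dots,\{X^k_u\}$.
Let $\rho_1,\dots,\rho_k$ be a smooth partition of unity on $V=U_1\cup\dots\cup U_k$ subordinate to this cover, and set
\[
Z_w=\sum_{i=1}^k\rho_i\,X^i_{w_i},
\qquad
w=(w_1,\dots,w_k)\in K=(S^{n-1})^k.
\]
These fields have the regularity required in Theorem \ref{theorem_PMP}, and $F(p,Z_w(p))\le1$ for all $p\in V$ by convexity.

Given $p\in V$ and $v\in S_F[p]$, let $w_i(p,v)$ be the solution $u$ of $X^i_u(p)=v$ if $p\in U_i$, and a fixed point of $S^{n-1}$ otherwise.
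Then $Z_{w(p,v)}(p)=v$.
Thus the vectors $Z_w(p)$ lie in the unit ball and include the whole unit sphere, so
\begin{equation}
\label{equation_maximum}
\max_{w\in K}H_{Z_w}(p,\alpha)=F_\ast(p,\alpha).
\end{equation}
The limit point argument in the proof of Theorem \ref{theorem_main} shows that $w_i(p,v)$ is continuous on the open set where $p\in U_i$.
Hence $(p,v)\mapsto w(p,v)$ is a Borel map, and $x(t)$ is a trajectory of the measurable control $w(t)=w(x(t),\dot x(t))$.
It is time-optimal: a trajectory with the same endpoints and duration $T'$ has length at most $T'$, which forces $T'\ge T$.

Let $\gamma$ be the lift given by Theorem \ref{theorem_PMP}.
By \eqref{equation_maximum}, for almost every $t$ the field $Y=Z_{w(t)}$ satisfies the conditions of Proposition \ref{proposition_intrinsic} at $\gamma(t)$.
Therefore $\dot\gamma(t)\in\mathcal{E}(\gamma(t))$ almost everywhere.
\end{proof}

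\end{document}
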